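\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cache}{\mathcal{I}}
\newcommand{\pend}{\mathcal{R}}
\newcommand{\low}{\mathcal{P}}
\newcommand{\high}{\mathcal{Q}}
\newcommand{\thresh}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Proactive Caching Without Knowing the Cache Size: A Tight Factor of $4/3$ for Linear Energy Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a base station that pushes equal-size, expiring contents into the finite cache of a mobile user, who requests all the relevant contents at random times. Energy is linear in the number of downloads, at a price set by the channel. We ask how much energy is lost by a transmitter that knows neither the cache size, nor the cache state, nor the content statistics. We assume that the joint law of the channel and the accesses is known, and that the content stream is independent of them. These bounded processes may otherwise have arbitrary memory. We show that the worst-case loss is a factor of exactly $4/3$. It is achieved by the unlimited-cache thresholds, computed with the cost of a cache miss scaled by one random number. This push schedule is within $4/3$ of the optimum for every cache size simultaneously, even if the optimum knows all future contents. No schedule that ignores the cache size guarantees a smaller factor, even with i.i.d.\ inputs. It follows that, with i.i.d.\ inputs, an explicit one-parameter family of longest lifetime in--shortest lifetime out (LISO) policies always contains a $4/3$-approximation of the optimal policy. The guarantee extends to any number of users with different caches, provided that each push is multicast to the content's whole remaining audience and misses are served by unicast. In that setting, $4/3$ is also the exact worst-case gain from knowing the future contents.
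\end{abstract}

\begin{IEEEkeywords}
Proactive caching, approximation guarantees, optimal stopping, Gittins index, multicast.
\end{IEEEkeywords}

\section{Introduction}

The energy needed to deliver a content to a mobile user varies widely with the state of the wireless channel. A base station (BS) can exploit this by \emph{pushing} contents into the memory of the user equipment (UE) while the channel is good. A push is wasted, however, if the content expires before the user asks for it, or if it is evicted to make room for another one. The first risk depends only on the content and on the user's habits. The second depends on the cache size, on what is already stored, and on what will be generated later.

Somuyiwa, Gy\"orgy and G\"und\"uz \cite{SGG} formulated this problem as a Markov decision process and proved that a threshold policy is optimal. For an unlimited cache, their thresholds follow from a scalar recursion. For a finite cache the state space is exponentially large, and they proposed two parametric families, \emph{longest lifetime in--shortest lifetime out} (LISO) and its extension by linear function approximation (LFA). These are tuned by policy gradient for the given cache size and content statistics. In simulations they come close to the larger of two lower bounds, which assume an unlimited cache (LB-UC) and non-causal knowledge of the access times (LB-NCK). A later paper treats multicasting to several users by deep reinforcement learning \cite{SGGmulti}.

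Pushing into finite buffers has also been studied for throughput \cite{ChenPoor} and bandwidth utilization \cite{SunCuiLiu}, and asymptotically optimal proactive service with channel statistics is considered in \cite{MTEW}. Simulation-based methods reach a small additive error in general online packing problems \cite{CCG}, but they take the capacities as input and need a simulator of the whole input process. To our knowledge, no worst-case guarantee has been published for LISO or LFA, or for any policy in the model of \cite{SGG} that does not know the cache.

In this paper, we ask how much the BS needs to know about the second risk. We call a policy \emph{cache-blind} if its pushes depend neither on the cache size nor on feedback from the cache. Such a policy needs no reports from the UE about its memory, and no retuning when the free memory changes. One might expect it to perform poorly, since the same pushes must suit a cache with one position and a cache with thousands. We show that its loss can be kept to one third of the optimal energy, without using the content statistics either.

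The main results are the following. They all concern equal-size contents, linear energy costs, known channel and access statistics, and a content stream that is independent of the channel and the accesses.
\begin{itemize}
\item We give an explicit cache-blind policy whose average energy is at most $4/3$ times the optimum, for every cache size and every content stream. The optimum may know the cache size and all future contents (Theorem~\ref{th:main}).
\item We prove that $4/3$ is the best factor for cache-blind policies, already with i.i.d.\ inputs. We also find the exact trade-off between the factor guaranteed for all cache sizes and the factor guaranteed for an unlimited cache (Theorem~\ref{th:converse}).
\item With i.i.d.\ inputs, we deduce that the best LISO policy is within $4/3$ of the optimum, and that tuning one scalar is enough to reach this factor (Corollary~\ref{cor:liso}).
\item We introduce a lower bound that is always at least $3/4$ of the optimum (Theorems~\ref{th:lb} and~\ref{th:main}). For the larger of LB-UC and LB-NCK, the worst-case fraction is exactly $1/2$ (Proposition~\ref{prop:two}).
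\item We extend the guarantee to several users, with pushes multicast to the whole remaining audience and misses served by unicast. There, no causal policy guarantees a factor below $4/3$ against an optimum that knows the future contents, even if it knows the caches and all the statistics (Theorem~\ref{th:multi}).
\end{itemize}

Two ingredients come from earlier work. Lemma~\ref{lem:charge} is a form of the prevailing-charge argument for the Gittins index \cite{Weber}, and of the representation theorem of Bank and El Karoui \cite{BankElKaroui}. Similar amortizations are used in search problems \cite{KWW,Singla}. The scalar trade-off that produces the number $4/3$, and the golden ratio for deterministic rules, appears in makespan scheduling with testing \cite{DEMM}. A related one underlies the local hedging of Scully and Doval \cite{ScullyDoval}. What is new here is the reduction of the dynamic finite-cache problem to that scalar trade-off. We charge the price of each push to the request it may later serve, in such a way that the pushed contents are always those with the smallest charges. The effect of a finite cache can then be computed exactly, one access at a time.

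\section{System Model}
\label{sec:model}

We use the model of \cite{SGG}, with weaker statistical assumptions. Time is slotted, $t=1,2,\ldots$, and all contents have the same size. Content $i$ is generated at the beginning of slot $g_i$, and expires at the end of slot $e_i\ge g_i$, which is announced at generation. At the beginning of slot $t$, the BS observes the energy cost $C_t\in(0,C_{\max}]$ of one download, and the indicator $U_t\in\{0,1\}$ of a user access.

Content $i$ is \emph{pending} in slot $t$ if $g_i\le t\le e_i$ and $U_s=0$ for all $g_i\le s<t$. Let $\pend_t$ be the set of pending contents; it does not depend on the policy. The cache has capacity $B\ge1$ and is initially empty. Let $\cache_t\subset\pend_t$ be the set of contents in the cache at the beginning of slot $t$.

If $U_t=1$, the user consumes all of $\pend_t$, and the cache is emptied. Each content in $\cache_t$ is a \emph{hit} and costs nothing, while each content in $\pend_t\setminus\cache_t$ is a \emph{miss} and costs $C_t$. If $U_t=0$, the BS may push any pending contents at cost $C_t$ each, and the UE keeps at most $B$ of the cached and pushed contents. We write $J_T(\pi,B)$ for the expected total energy of policy $\pi$ in slots $1,\ldots,T$, and
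\[
\rho(\pi,B)\triangleq\limsup_{T\to\infty}\frac{J_T(\pi,B)}{T}.
\]

\subsubsection{Channel and User Access Model}
We call the channel and the accesses the \emph{environment}. Let $\F_t$ be the $\sigma$-field generated by the observations of the environment up to slot $t$. The observation in each slot is a real vector that includes $(C_t,U_t)$. The law of the environment is known and otherwise arbitrary. Conditional expectations are taken with respect to fixed regular conditional distributions. The environment is called \emph{i.i.d.}\ if the $C_t$ are independent copies of a variable $C$, and the $U_t$ are independent of each other and of the channel, with $\Prob[U_t=1]=p>0$.

\subsubsection{Content Generation Model}
At most $M_{\max}$ contents are generated in each slot, and their lifetimes $e_i-g_i+1$ are at most $K_{\max}$. Hence $|\pend_t|\le M_{\max}K_{\max}$, and we call the cache \emph{unlimited} if $B\ge M_{\max}K_{\max}$. The content stream is independent of the environment and otherwise arbitrary; it may be deterministic. In the \emph{i.i.d.\ model}, the environment is i.i.d., and the numbers of new contents and their lifetimes form independent i.i.d.\ sequences. This is the setting in which LISO was introduced, except that we allow the law of $C$ to have atoms.

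\subsubsection{Information Available to a Policy}
A \emph{causal} policy may use $B$, all the statistics, $\F_t$, the contents generated so far, and private randomness. An \emph{informed} policy also sees the entire content stream from the start. Let $\rho^*(B)$ and $\rho^{I}(B)$ be the infima of $\rho(\pi,B)$ over causal and informed policies, respectively, so that $\rho^I(B)\le\rho^*(B)$. A causal policy is \emph{cache-blind} if its pushes do not depend on $B$, either directly or through feedback from the cache.

The stream and the private randomness are independent of the environment. Whenever we use stopping times, we fix their realizations first, and average over them at the end. We write $a\wedge b=\min\{a,b\}$ and $\Delta=M_{\max}K_{\max}C_{\max}$.

\section{Cache-Blind Threshold Policies}
\label{sec:policies}

In this section we define a one-parameter family of cache-blind policies, and compute its energy for every cache size.

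\subsection{Thresholds with a scaled miss cost}

Consider one content in isolation, and drop its index $i$. For $g\le t\le e$, let
\begin{equation}
\label{eq:Yw}
Y_t=C_t,\qquad w_t=C_tU_t\ind{i\in\pend_t}.
\end{equation}
Thus $Y_t$ is the price of a push in slot $t$, and $w_t$ is the cost incurred in slot $t$ if the content is not cached. For $\lambda\in[0,1]$, define $\thresh_e(\lambda)=0$ and
\begin{equation}
\label{eq:rec}
\thresh_t(\lambda)=\E\big[\lambda w_{t+1}+\min\{Y_{t+1},\thresh_{t+1}(\lambda)\}\,\big|\,\F_t\big],\qquad g\le t<e.
\end{equation}
This is the cost of waiting in slot $t$ if the cache is unlimited and a miss is billed at $\lambda$ times its true cost. It does not depend on $B$ or on the other contents. Let $\sigma_\lambda$ be the first slot $t\in\{g,\ldots,e\}$ with $Y_t\le\thresh_t(\lambda)$. We set $\sigma_\lambda=\infty$ if there is none, and $Y_\infty=0$.

\begin{definition}[\textbf{Threshold policy}]
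Under policy $\pi_\lambda$, the BS pushes each content at its time $\sigma_\lambda$, if this is finite, and never again. When the UE has more than $B$ contents, it keeps $B$ that expire last.
\end{definition}

If there has been an access in one of the slots $g,\ldots,t$, then $w_u=0$ for all $u>t$, so $\thresh_t(\lambda)=0<Y_t$. Hence $\pi_\lambda$ pushes only pending contents, and only in slots without an access. It is therefore a valid cache-blind policy.

In an i.i.d.\ environment, the threshold of a pending content in a slot with $U_t=0$ depends only on its remaining lifetime $L=e-t+1$. Writing it as $\tau_L(\lambda)$, we have
\begin{equation}
\label{eq:iid}
\tau_1(\lambda)=0,\qquad
\tau_{L+1}(\lambda)=\lambda p\,\E[C]+(1-p)\,\E\big[\min\{C,\tau_L(\lambda)\}\big].
\end{equation}
For $\lambda=1$ this is the unlimited-cache recursion of \cite{SGG}. If the environment is an observed Markov chain with $S$ states, the thresholds depend only on $L$ and the current state. They can then be computed in $O(S^2K_{\max})$ arithmetic operations.

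\subsection{Prevailing charges}

By backward induction and bounded convergence, $\thresh_t(\lambda)$ is continuous and nondecreasing in $\lambda$, and $\thresh_t(0)=0$. Define
\[
\xi_t=\min\{\lambda\in[0,1]:Y_t\le\thresh_t(\lambda)\},\qquad
m_u=\min_{g\le t<u}\xi_t,
\]
where the minimum of an empty set is $\infty$. We call $m_u\in(0,1]\cup\{\infty\}$ the \emph{prevailing charge} of the content in slot $u$. It is the smallest parameter for which the content is pushed before slot $u$:
\begin{equation}
\label{eq:nested}
\sigma_\lambda<u\quad\Longleftrightarrow\quad m_u\le\lambda.
\end{equation}

The next lemma shows that paying for a push under $\pi_\lambda$ is equivalent, in expectation, to paying a fraction $m_u$ of the miss cost when the content is requested. No other rule obtains a better rate. The proof is given in Appendix~\ref{app:charge}. We read $m\ind{m\le\lambda}$ as $0$ when $m=\infty$.

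\begin{lemma}
\label{lem:charge}
Let $Y_t>0$ and $w_t\ge0$, $g\le t\le e$, be any bounded adapted processes, and define $\thresh_t$, $\sigma_\lambda$ and $m_u$ as above. Every stopping time $\sigma$ with values in $\{g,\ldots,e,\infty\}$ satisfies
\begin{equation}
\label{eq:charge-lb}
\E[Y_\sigma]\ge\E\Big[\sum_{u=g}^e w_u\,(m_u\wedge1)\,\ind{\sigma<u}\Big].
\end{equation}
Furthermore, for every $\lambda\in[0,1]$,
\begin{equation}
\label{eq:charge-eq}
\E[Y_{\sigma_\lambda}]=\E\Big[\sum_{u=g}^e w_u\,m_u\ind{m_u\le\lambda}\Big].
\end{equation}
\end{lemma}

\subsection{Energy with a finite cache}

We now restore the content index, writing $m_{i,u}$ and $w_{i,u}$. First we count the hits.

\begin{lemma}
\label{lem:keep}
Under $\pi_\lambda$, if a content $i\in\pend_u$ was pushed and then discarded before slot $u$, then $\cache_u$ consists of $B$ contents that expire no earlier than $i$. Consequently,
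\[
|\cache_u|=\min\big\{B,\;|\{i\in\pend_u:m_{i,u}\le\lambda\}|\big\}.
\]
\end{lemma}
\begin{proof}
Suppose $i$ was discarded in slot $t<u$. The UE then kept $B$ contents that expire no earlier than $e_i\ge u$. Since $i\in\pend_u$, there is no access in slots $t,\ldots,u-1$. Every update in these slots therefore keeps $B$ contents with the same property, which proves the first claim. Hence either the cache is full in slot $u$, or it holds every pending content that has been pushed. The formula follows from \eqref{eq:nested}.
\end{proof}

Sort $\pend_u$ in nondecreasing order of $m_{i,u}$, breaking ties by the content index. Let $\low_u$ consist of the first $\min\{B,|\pend_u|\}$ contents, and let $\high_u=\pend_u\setminus\low_u$. These sets depend neither on $\lambda$ nor on any policy. They serve only for accounting: the cache is ordered by expiry time, and need not be a subset of $\low_u$. Define
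\[
f_\lambda(m)=m\ind{m\le\lambda}+\ind{m>\lambda},\qquad
h_\lambda(m)=m\ind{m\le\lambda}+1.
\]

\begin{lemma}
\label{lem:energy}
For all $\lambda\in[0,1]$, $B$ and $T$, the energy $J_T(\pi_\lambda,B)$ differs by at most $\Delta$ from
\begin{equation}
\label{eq:energy}
\E\Big[\sum_{u=1}^T C_uU_u\Big(\sum_{i\in\low_u}f_\lambda(m_{i,u})+\sum_{i\in\high_u}h_\lambda(m_{i,u})\Big)\Big].
\end{equation}
\end{lemma}
\begin{proof}
Sum \eqref{eq:charge-eq} over the contents with $g_i\le T$. At most $M_{\max}K_{\max}$ of them outlive slot $T$, and each is pushed at most once and requested at most once. Since $\lambda\le1$, the slots after $T$ contribute between $0$ and $\Delta$ to each side. Hence the expected push energy in slots $1,\ldots,T$ is within $\Delta$ of
\begin{equation}
\label{eq:push}
\E\Big[\sum_{u=1}^T C_uU_u\sum_{i\in\pend_u}m_{i,u}\ind{m_{i,u}\le\lambda}\Big].
\end{equation}
The contents with $m_{i,u}\le\lambda$ form an initial segment of the sorted list. By Lemma~\ref{lem:keep}, $|\cache_u|$ is therefore the number of such contents in $\low_u$. Thus an access in slot $u$ causes exactly
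\[
|\{i\in\low_u:m_{i,u}>\lambda\}|+|\high_u|
\]
misses. Adding their cost to \eqref{eq:push} gives \eqref{eq:energy}.
\end{proof}

\section{Lower Bounds}
\label{sec:lb}

We next use the same charges to bound the energy of every informed policy from below. We then determine the worst-case accuracy of the two bounds of \cite{SGG}.

\subsection{Lower bound with prevailing charges (LB-PC)}

Define
\[
X_T(B)=\E\Big[\sum_{u=1}^T C_uU_u\sum_{i\in\low_u}(m_{i,u}\wedge1)\Big],\qquad
Z_T(B)=\E\Big[\sum_{u=1}^T C_uU_u\,|\high_u|\Big],
\]
and
\[
\rho^{PC}(B)\triangleq\limsup_{T\to\infty}\frac{X_T(B)+Z_T(B)}{T}.
\]
Here $Z_T(B)$ is the cost of the requests that cannot fit into the cache. Estimating these quantities by simulation requires only the single-content thresholds and sorting.

\begin{theorem}
\label{th:lb}
In the model of Section~\ref{sec:model}, every informed policy $\pi$ satisfies
\[
J_T(\pi,B)\ge X_T(B)+Z_T(B)-\Delta.
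\]
In particular, $\rho^{PC}(B)\le\rho^I(B)\le\rho^*(B)$.
\end{theorem}
\begin{proof}
With the stream and the private randomness fixed, the slot $\sigma_i$ in which $\pi$ first pushes content $i$ is a stopping time. Sum \eqref{eq:charge-lb} over the contents with $g_i\le T$. First pushes after slot $T$ contribute at most $\Delta$ to the left-hand side. On the right-hand side all terms are nonnegative, and $i\in\cache_u$ implies $\sigma_i<u$. Ignoring repeated pushes and adding the cost of the misses, we obtain
\[
J_T(\pi,B)\ge\E\Big[\sum_{u=1}^T C_uU_u\Big(\sum_{i\in\cache_u}(m_{i,u}\wedge1)+|\pend_u\setminus\cache_u|\Big)\Big]-\Delta.
\]
Among all subsets $\cache_u\subset\pend_u$ of size at most $B$, the inner expression is minimized by $\low_u$.
\end{proof}

\subsection{Accuracy of LB-UC and LB-NCK}

Let $\rho^{UC}$ be the optimal average energy with an unlimited cache. Let $\rho^{NCK}(B)$ be the optimal average energy with capacity $B$ when all access times are known in advance.

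For an unlimited cache, $\high_u$ is empty. Since $f_1(m)=m\wedge1$, Lemma~\ref{lem:energy} shows that $\pi_1$ then attains LB-PC. Hence $\rho^{UC}=\limsup_T X_T(\infty)/T$. As $X_T(B)+Z_T(B)$ is nonincreasing in $B$, it follows that $\rho^{PC}(B)\ge\rho^{UC}$ for every $B$.

Our negative results for a single user all use one family of instances.

\begin{definition}[\textbf{Two-price instance}]
The two-price instance with parameters $c\in(0,1]$, $p$ and $K$ is the i.i.d.\ model with access probability $p$, one new content of lifetime $K$ in every slot, and $C$ equal to $c$ or $2-c$ with equal probabilities. We write $r=1-(1-p)^K$ for the probability that a given content is requested.
\end{definition}

\begin{lemma}
\label{lem:twoprice}
In the two-price instance, the following hold.
\begin{enumerate}
\item The expected number of requested contents in slots $1,\ldots,T$ is at least $r(T-K)$.
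\item The expected energy of a causal policy is at least $c$ times its expected number of pushes, plus its expected number of misses.
\item $\rho^*(B)\le1$ for every $B$, and $\rho^*(K)=\rho^{UC}\le c+2p$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows by counting the contents generated by slot $T-K$. The second holds because $C_u\ge c$, $\E[C_u]=1$, and $C_u$ is independent of $U_u|\pend_u\setminus\cache_u|$. For the third, never pushing costs at most $1$ per content in expectation. With $B=K$, we can instead push each pending content in its first slot with $C_t=c$ and $U_t=0$. A miss $k\ge0$ slots after generation then requires $k$ high prices followed by an access. The miss probability is therefore at most $\sum_{k\ge0}2^{-k}p=2p$.
\end{proof}

\begin{proposition}
\label{prop:two}
In the model of Section~\ref{sec:model}, $\rho^*(B)\le\rho^{UC}+\rho^{NCK}(B)$. For every $\epsilon>0$, there are an instance of the i.i.d.\ model and a capacity $B$ such that
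\[
\rho^*(B)\ge(2-\epsilon)\max\{\rho^{UC},\rho^{NCK}(B)\}.
\]
\end{proposition}
\begin{proof}
Since $h_1(m)\le(m\wedge1)+1$, Lemma~\ref{lem:energy} gives $J_T(\pi_1,B)\le X_T(\infty)+Z_T(B)+\Delta$. Every policy spends at least $Z_T(B)$ on misses, whatever it knows. This proves the first claim. The second is proved in Appendix~\ref{app:two}.
\end{proof}

\section{The Cost of Not Knowing the Cache}
\label{sec:main}

Lemma~\ref{lem:energy} and Theorem~\ref{th:lb} can be compared term by term. A content in $\low_u$ contributes $f_\lambda(m)$ to the energy and $m\wedge1$ to the bound, which favors a large $\lambda$. A content in $\high_u$ contributes $h_\lambda(m)$ and $1$, which favors a small $\lambda$. We balance the two by choosing $\lambda$ at random.

\subsection{The randomized threshold policy}

For $\gamma\in[1/3,1]$, draw $V$ uniformly from $(0,1)$ and set
\begin{equation}
\label{eq:Lambda}
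\Lambda=\min\{1,\gamma/V\}.
\end{equation}
Let $\bar\pi_\gamma$ be the policy that draws $\Lambda$ once and then follows $\pi_\Lambda$. In contrast to the independent coins of \cite{ScullyDoval}, the same $\Lambda$ is used for all contents. This is what makes the pushed contents an initial segment in Lemma~\ref{lem:energy}. Let
\[
\beta(\gamma)=\frac{(1+\gamma)^2}{4\gamma}.
\]

\begin{theorem}
\label{th:main}
Consider the model of Section~\ref{sec:model}, and let $\gamma\in[1/3,1]$. The policy $\bar\pi_\gamma$ is cache-blind and uses no content statistics. For every content stream, it satisfies
\begin{align*}
\rho(\bar\pi_\gamma,B)&\le(1+\gamma)\,\rho^{PC}(B)&&\text{for every }B,\\
\rho(\bar\pi_\gamma,B)&\le\beta(\gamma)\,\rho^{PC}(B)&&\text{if the cache is unlimited.}
\end{align*}
In particular, for every $B$,
\[
\rho^{PC}(B)\le\rho^I(B)\le\rho^*(B)\le\rho(\bar\pi_{1/3},B)\le\tfrac43\,\rho^{PC}(B).
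\]
\end{theorem}
\begin{proof}
The probability that $\Lambda\ge m$ is $1$ for $m\le\gamma$, is $\gamma/m$ for $\gamma<m\le1$, and is $0$ for $m=\infty$. Hence, for every fixed $m\in(0,1]\cup\{\infty\}$,
\[
\E[h_\Lambda(m)]\le1+\gamma.
\]
If $m\le\gamma$ or $m=\infty$, then $\E[f_\Lambda(m)]=m\wedge1$. If $\gamma<m\le1$, then
\[
\E[f_\Lambda(m)]=\gamma+1-\frac{\gamma}{m}\le\beta(\gamma)\,m,
\]
because $\beta(\gamma)m+\gamma/m\ge2\sqrt{\beta(\gamma)\gamma}=1+\gamma$. Since $\beta(\gamma)\ge1$, we have $\E[f_\Lambda(m)]\le\beta(\gamma)(m\wedge1)$ in all cases.

The charges and the sets $\low_u$ and $\high_u$ are determined by the environment and the stream, which are independent of $\Lambda$. Averaging Lemma~\ref{lem:energy} over $\Lambda$ therefore gives
\begin{equation}
\label{eq:bifactor}
J_T(\bar\pi_\gamma,B)\le\beta(\gamma)X_T(B)+(1+\gamma)Z_T(B)+\Delta.
\end{equation}
We have $\beta(\gamma)\le1+\gamma$ for $\gamma\ge1/3$, and $Z_T(B)=0$ for an unlimited cache. Dividing by $T$, letting $T\to\infty$, and using Theorem~\ref{th:lb} proves the claims.
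\end{proof}

A slightly weaker guarantee needs no randomization. For $\lambda\in(0,1]$ we have $f_\lambda(m)\le(m\wedge1)/\lambda$ and $h_\lambda(m)\le1+\lambda$. Lemma~\ref{lem:energy} then gives the following.

\begin{corollary}
\label{cor:det}
In the model of Section~\ref{sec:model}, for every $\lambda\in(0,1]$ and every $B$,
\[
\rho(\pi_\lambda,B)\le\max\{1/\lambda,\,1+\lambda\}\,\rho^{PC}(B).
\]
For $\lambda=(\sqrt5-1)/2$ the factor is the golden ratio $(1+\sqrt5)/2$.
\end{corollary}

\subsection{A guarantee for the LISO policy}

A LISO policy \cite{SGG} is specified by thresholds $\theta(l,L)$. In a slot without an access, let $l_1\le\cdots\le l_B$ be the remaining lifetimes in the cache. Let $L_1\ge\cdots\ge L_B$ be the largest remaining lifetimes of the pending contents outside it. Both lists are padded with zeros if necessary. The policy swaps the $k$th pair if $C_t\le\theta(l_k,L_k)$. Using \eqref{eq:iid}, we define
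\[
\theta_\lambda(l,L)=\tau_L(\lambda)\ \text{ if }l<L,\qquad\theta_\lambda(l,L)=0\ \text{ otherwise.}
\]

\begin{corollary}
\label{cor:liso}
Assume that the environment is i.i.d., and let $\Lambda$ be given by \eqref{eq:Lambda} with $\gamma=1/3$. For every content stream and every $B$, the LISO policy with thresholds $\theta_\Lambda$ has average energy at most $\frac43\rho^I(B)$. In the i.i.d.\ model, the same bound holds for $\theta_\lambda$ with some deterministic $\lambda\in[1/3,1]$, which may depend on $B$ and on the statistics.
\end{corollary}
\begin{proof}
We show by induction over the slots that LISO with $\theta_\lambda$ holds the same multiset of remaining lifetimes in its cache as $\pi_\lambda$, and never downloads more contents. Accesses and expirations preserve this property, so consider a slot with $U_t=0$. The two policies have the same pending contents, so their multisets outside the cache also agree.

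By \eqref{eq:iid} and induction, $\tau_L(\lambda)$ is nondecreasing in $L$. Call a content outside the cache \emph{eligible} if its remaining lifetime satisfies $C_t\le\tau_L(\lambda)$. LISO swaps the pairs $1,\ldots,b$ for some $b\ge0$, and ends with the $B$ largest lifetimes among the cached and the eligible contents.

Policy $\pi_\lambda$ pushes all eligible contents except those it has discarded before. By Lemma~\ref{lem:keep}, these exceptions do not affect the $B$ largest lifetimes. Hence both policies reach the same multiset. If $b\ge1$, then $l_b<L_b$, so every lifetime added by LISO exceeds every lifetime it removes. This multiset therefore cannot be reached with fewer than $b$ pushes, which completes the induction.

The first claim now follows from Theorem~\ref{th:main}. In the i.i.d.\ model, the system under $\pi_\lambda$ regenerates at each access, so $J_T(\pi_\lambda,B)/T$ converges for each $\lambda$. By bounded convergence, the mean of $\rho(\pi_\lambda,B)$ under the law of $\Lambda$ equals $\rho(\bar\pi_{1/3},B)$. Some $\lambda\in[1/3,1]$ does at least as well as this mean.
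\end{proof}

Since LFA contains LISO as a special case, the best LFA policy has the same guarantee in the i.i.d.\ model. A LISO policy observes the cache, so the converse below does not apply to it. We do not claim that $4/3$ is tight for the best LISO policy.

\subsection{Optimality among cache-blind policies}

The next theorem shows that every pair of factors in Theorem~\ref{th:main} is best possible. This holds even for cache-blind policies that know the content stream, since the stream in the proof is deterministic.

\begin{theorem}
\label{th:converse}
Let $\gamma\in[1/3,1]$ and $0<b<\beta(\gamma)$. There is an instance of the i.i.d.\ model, with $M_{\max}=1$ and $K_{\max}=K$, on which no cache-blind policy $\pi$ satisfies both
\[
\rho(\pi,1)\le(1+\gamma)\rho^*(1)\qquad\text{and}\qquad\rho(\pi,K)\le b\,\rho^*(K).
\]
In particular, cache-blind policies cannot guarantee a factor below $4/3$ for all cache sizes.
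\end{theorem}
\begin{proof}
Take the two-price instance with $c=2\gamma/(1+\gamma)$ and $p=K^{-1/2}$. Let $n_T$ be the expected number of pushes of $\pi$ in slots $1,\ldots,T$. It is the same for both capacities. With $B=1$ there is at most one hit per access, and with $B=K$ there is at most one hit per push. By Lemma~\ref{lem:twoprice},
\begin{align*}
J_T(\pi,1)&\ge c\,n_T+r(T-K)-pT,\\
J_T(\pi,K)&\ge c\,n_T+r(T-K)-n_T.
\end{align*}
Adding these inequalities with weights $1-c$ and $c$ eliminates $n_T$, and gives
\[
(1-c)\,\rho(\pi,1)+c\,\rho(\pi,K)\ge r-p.
\]
If $\pi$ satisfies both guarantees, then the last part of Lemma~\ref{lem:twoprice} implies
\begin{equation}
\label{eq:contra}
(1-c)(1+\gamma)+b\,c\,(c+2p)\ge r-p.
\end{equation}
As $K\to\infty$, the right-hand side tends to $1$. The left-hand side tends to
\[
1-\gamma+bc^2=1-\gamma+\gamma\,\frac{b}{\beta(\gamma)}<1.
\]
Hence \eqref{eq:contra} fails for large $K$. The last claim is the case $\gamma=1/3$.
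\end{proof}

For example, $\pi_1$ is optimal for an unlimited cache. By Corollary~\ref{cor:det} and Theorem~\ref{th:converse} with $b=1$ and $\gamma\to1$, its worst-case factor over all cache sizes is exactly $2$. Scaling the miss cost at random reduces this factor to $4/3$.

\begin{remark}
The model of \cite{SGG} requires a continuous channel cost. To meet this requirement, multiply each $C_t$ in the two-price instance by an independent factor, uniform on $[1,1+\eta]$. These factors act as private randomness, and change all energies by a factor of at most $1+\eta$. Taking $\eta$ small shows that Proposition~\ref{prop:two} and Theorem~\ref{th:converse} also hold with continuous costs.
\end{remark}

\begin{remark}
A BS could infer a fixed $B$ from past misses, but this does not help when the free memory changes. Suppose that the capacity is redrawn independently and uniformly from $\{1,K\}$ after each access, and is revealed only at the next access. The proofs of Theorems~\ref{th:lb} and~\ref{th:main} still apply, as they use the capacity one access at a time. In the two-price instance with $c=1/2$, the pushes between two accesses are independent of the current capacity. The expected number of hits is thus at most $n_T/2+pT$, and the average energy is at least $r-p$. A BS that is told the capacity spends at most $3/4+p$. With $p=K^{-1/2}$, the ratio of these bounds again tends to $4/3$.
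\end{remark}

\section{Multicasting to Several Users}
\label{sec:multi}

A cache-blind rule suits multicasting, where one transmission feeds caches of different sizes and in different states. Consider $N$ users. User $j$ has capacity $B_j$, access indicators $U_{j,t}$, and unicast costs $C_{j,t}\in(0,C_{\max}]$. These processes form the environment, and may be arbitrarily dependent. Each content has an \emph{audience}, a set of users that is specified by the stream. Let $\pend_{j,t}$ be the set of contents pending for user $j$, among those whose audience includes $j$.

The misses of user $j$ cost $C_{j,t}$ each, and are not overheard by the other users. After the requests of slot $t$ are served, the BS may push any unexpired content $i$. The push reaches all members of the audience who have not yet consumed $i$. Its cost $Y_{i,t}\in(0,C_{\max}]$ is a known function of this set of users and of the observed environment, such as the largest of their unicast costs. We set $Y_{i,t}=C_{\max}$ if the set is empty. Cheaper pushes to part of this set are not available to any policy.

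In place of \eqref{eq:Yw}, we use $Y_{i,t}$ and
\begin{equation}
\label{eq:wmulti}
w_{i,t}=\sum_{j=1}^N C_{j,t}U_{j,t}\ind{i\in\pend_{j,t}}.
\end{equation}
The policies $\pi_\lambda$ and $\bar\pi_\gamma$ are then defined as before, with each UE keeping the contents that expire last. We write $\mathbf B=(B_1,\ldots,B_N)$.

\begin{theorem}
\label{th:multi}
In this multi-user model, for every $N$, every $\mathbf B$ and every content stream,
\[
\rho^*(\mathbf B)\le\rho(\bar\pi_{1/3},\mathbf B)\le\tfrac43\,\rho^I(\mathbf B).
\]
For every $N$, there is an instance with unit caches and a deterministic periodic environment on which
\[
\rho^*(\mathbf B)\ge\frac{4N}{3N+2}\,\rho^I(\mathbf B).
\]
Hence the supremum of $\rho^*/\rho^I$ over all instances with $\rho^I>0$ is $4/3$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:charge} applies to the new $Y$ and $w$, and gives each content one charge $m_{i,u}$, common to all users. If $i\in\pend_{j,u}$, then every push of $i$ before slot $u$ has reached user $j$. Hence Lemma~\ref{lem:keep} holds for each user. Split $\pend_{j,u}$ into $\low_{j,u}$ and $\high_{j,u}$ as before, using the capacity $B_j$.

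By \eqref{eq:wmulti}, the right-hand sides of \eqref{eq:charge-lb} and \eqref{eq:charge-eq} are sums over the users. Each content is requested at most $N$ times, so the slots after $T$ contribute at most $N\Delta$. The proof of Lemma~\ref{lem:energy} therefore gives
\[
J_T(\pi_\lambda,\mathbf B)\le\E\Big[\sum_{j=1}^N\sum_{u=1}^T C_{j,u}U_{j,u}\Big(\sum_{i\in\low_{j,u}}f_\lambda(m_{i,u})+\sum_{i\in\high_{j,u}}h_\lambda(m_{i,u})\Big)\Big]+N\Delta.
\]
A content can be in a user's cache only after its first push. The proof of Theorem~\ref{th:lb} thus gives, for every informed $\pi$,
\[
J_T(\pi,\mathbf B)\ge\E\Big[\sum_{j=1}^N\sum_{u=1}^T C_{j,u}U_{j,u}\Big(\sum_{i\in\low_{j,u}}(m_{i,u}\wedge1)+|\high_{j,u}|\Big)\Big]-\Delta.
\]
For $\gamma=1/3$, we have shown that $\E[f_\Lambda(m)]\le\frac43(m\wedge1)$ and $\E[h_\Lambda(m)]\le\frac43$. This proves the upper bound.

For the lower bound, divide time into periods of three slots. All unicast and multicast costs are $1/2$ in the first slot of a period, and $1$ in the other two. All users access the system in the third slot, and only then. In the first slot, one private content is generated for each user. In the second slot, one content for all users is generated with probability $1/2$, independently across periods. All contents expire at the end of their period.

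Suppose that a causal policy pushes $k$ private contents in the first slot. If the common content does not appear, each of the other private contents costs at least $1$, so the period costs at least $N-k/2$. If it appears, every user has two requests and hence at least one miss, so the period costs at least $N+k/2$. Since $k$ is independent of this event, the expected cost per period is at least $N$.

An informed policy can push all private contents in the first slot when the common content will not appear, at cost $N/2$. Otherwise it can push only the common content, for a total cost of $N+1$. Its expected cost per period is $(3N+2)/4$.
\end{proof}

\begin{remark}
The thresholds never involve the caches or the other contents. They do depend on the remaining audience, so for heterogeneous users their number can be exponential in $N$. Suppose instead that all costs in a slot equal one i.i.d.\ variable $C$, and that all accesses occur independently with probability $p$, independently of the channel. Then only the size $k$ of the remaining audience matters. We have $\tau_{1,k}(\lambda)=0$ and
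\[
\tau_{L+1,k}(\lambda)=\lambda kp\,\E[C]+\E\big[\min\{C,\tau_{L,k'}(\lambda)\}\big],
\]
where $k'$ is binomial with parameters $k$ and $1-p$, and is independent of $C$.
\end{remark}

\section{Conclusions}

We have determined the worst-case cost of ignoring the cache in proactive delivery of equal-size, expiring contents with linear energy costs. When the channel and access statistics are known and the content stream is independent of them, this cost is a factor of $4/3$ in total energy. It is achieved by rescaling the miss cost in the unlimited-cache recursion. The same analysis gives a guarantee for LISO, a lower bound of uniformly bounded error, and an extension to multicast pushes.

For a single user with a known cache size, we have shown that $4/3$ bounds the gain from knowing the future contents and, in the i.i.d.\ model, the loss of the best LISO policy. We have not determined the exact worst case of either. Our argument also does not cover nonlinear energy costs, or content-dependent request probabilities as in \cite{SGGmulti}.

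\appendices

\section{Proof of Lemma~\ref{lem:charge}}
\label{app:charge}

Recall that $\thresh_t$ is continuous and nondecreasing, and that $\thresh_t(0)=0<Y_t$. If $\xi_t\le\lambda$, then $\thresh_t(\xi_t)=Y_t\le\thresh_t(\lambda)$. If $\xi_t>\lambda$, then $\thresh_t(\lambda)<Y_t$. In both cases,
\begin{equation}
\label{eq:minid}
\min\{Y_t,\thresh_t(\lambda)\}=\thresh_t(\lambda\wedge\xi_t).
\end{equation}
We claim that, for every $\F_t$-measurable $\lambda$ with values in $[0,1]$,
\begin{equation}
\label{eq:repr}
\min\{Y_t,\thresh_t(\lambda)\}=\E\Big[\sum_{u=t+1}^e w_u\,(\lambda\wedge\xi_t\wedge\cdots\wedge\xi_{u-1})\,\Big|\,\F_t\Big].
\end{equation}
For $t=e$, both sides are zero. For $t<e$, put $\lambda'=\lambda\wedge\xi_t$. This variable is $\F_t$-measurable, so it may be substituted into \eqref{eq:rec}. By \eqref{eq:minid}, the left-hand side of \eqref{eq:repr} equals
\[
\thresh_t(\lambda')=\E\big[\lambda'w_{t+1}+\min\{Y_{t+1},\thresh_{t+1}(\lambda')\}\,\big|\,\F_t\big].
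\]
Applying \eqref{eq:repr} in slot $t+1$ with parameter $\lambda'$, and using the tower property, proves the claim by backward induction.

To prove \eqref{eq:charge-lb}, take $\lambda=1$ in \eqref{eq:repr}. Since $\xi_t\wedge\cdots\wedge\xi_{u-1}\ge m_u$,
\[
Y_t\ge\E\Big[\sum_{u=t+1}^e w_u\,(m_u\wedge1)\,\Big|\,\F_t\Big].
\]
Multiplying by the $\F_t$-measurable indicator $\ind{\sigma=t}$, taking expectations, and summing over $t$ gives \eqref{eq:charge-lb}.

To prove \eqref{eq:charge-eq}, consider the event $\{\sigma_\lambda=t\}\in\F_t$. On this event, $\xi_t\le\lambda<\xi_s$ for all $g\le s<t$. Hence the left-hand side of \eqref{eq:repr} equals $Y_t$, and $\lambda\wedge\xi_t\wedge\cdots\wedge\xi_{u-1}=m_u$ for every $u>t$. Multiplying \eqref{eq:repr} by $\ind{\sigma_\lambda=t}$, taking expectations, summing over $t$, and using \eqref{eq:nested} gives \eqref{eq:charge-eq}.

\section{Tightness in Proposition~\ref{prop:two}}
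\label{app:two}

For a large integer $n$, take the two-price instance with
\[
K=n^2,\qquad p=n^{-4},\qquad c=n^{-3},\qquad B=n^2-n.
\]
Then $pn=c$ and $r=(1+o(1))n^{-2}$. In particular, $r\to0$ and $c/r\to0$ as $n\to\infty$. By Lemma~\ref{lem:twoprice},
\[
\rho^{UC}\le c+2p=(1+o(1))\,c.
\]

To bound $\rho^{NCK}(B)$, consider the following policy. In every slot with $C_t=c$ and $U_t=0$, it pushes the uncached pending contents that will survive until the next access, as long as there is room. It makes at most $K$ pushes per access. If the cache is full at an access, there are at most $K-B=n$ misses. Otherwise, every missed content was generated after the last earlier slot with a low price. The expected number of such contents is at most $2$. Therefore,
\[
\rho^{NCK}(B)\le p\,(cK+n+2)=(1+o(1))\,c.
\]

Now consider any causal policy $\pi$. Let $n_T$ and $q_T$ be its expected numbers of pushes and misses in slots $1,\ldots,T$. A push can lead to a hit only if there is an access in the following $K-1$ slots, which has conditional probability at most $r$. Hence
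\[
q_T\ge r(T-K)-r\,n_T.
\]
Moreover, an access in a slot $u\ge K$ that follows $K-1$ slots without an access finds $K$ pending contents, and causes at least $n$ misses. This event has probability at least $p(1-r)$, so
\[
q_T\ge c\,(1-r)(T-K).
\]
We combine the two bounds with weights $c/r$ and $1-c/r$. By Lemma~\ref{lem:twoprice},
\[
J_T(\pi,B)\ge c\,n_T+q_T\ge c\,(T-K)\Big(1+\Big(1-\frac cr\Big)(1-r)\Big).
\]
Thus $\rho^*(B)\ge(2-o(1))\,c$, which completes the proof.

\begin{thebibliography}{99}

\bibitem{SGG}
S.~O. Somuyiwa, A.~Gy\"orgy, and D.~G\"und\"uz, ``A reinforcement-learning approach to proactive caching in wireless networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~36, no.~6, 2018, arXiv:1712.07084.

\bibitem{SGGmulti}
S.~O. Somuyiwa, A.~Gy\"orgy, and D.~G\"und\"uz, ``Multicast-aware proactive caching in wireless networks with deep reinforcement learning,'' in \emph{Proc. IEEE SPAWC}, 2019.

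\bibitem{ChenPoor}
W.~Chen and H.~V. Poor, ``Joint pushing and caching with a finite receiver buffer: Optimal policies and throughput analysis,'' arXiv:1602.04500, 2016.

\bibitem{SunCuiLiu}
Y.~Sun, Y.~Cui, and H.~Liu, ``Joint pushing and caching for bandwidth utilization maximization in wireless networks,'' arXiv:1702.01840, 2017.

\bibitem{MTEW}
L.~S. Muppirisetty, J.~Tadrous, A.~Eryilmaz, and H.~Wymeersch, ``Proactive resource allocation with predictable channel statistics,'' arXiv:1806.05005, 2018.

\bibitem{CCG}
S.~Cetin, Y.~Chen, and D.~A. Goldberg, ``Online stochastic packing and combinatorial allocation with general correlations,'' arXiv:2508.13458, 2025.

\bibitem{Weber}
R.~Weber, ``On the Gittins index for multiarmed bandits,'' \emph{Ann. Appl. Probab.}, vol.~2, no.~4, pp.~1024--1033, 1992.

\bibitem{BankElKaroui}
P.~Bank and N.~El~Karoui, ``A stochastic representation theorem with applications to optimization and obstacle problems,'' \emph{Ann. Probab.}, vol.~32, no.~1B, pp.~1030--1067, 2004.

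\bibitem{KWW}
R.~Kleinberg, B.~Waggoner, and E.~G. Weyl, ``Descending price optimally coordinates search,'' in \emph{Proc. ACM Conf. Economics and Computation}, 2016.

\bibitem{Singla}
S.~Singla, ``The price of information in combinatorial optimization,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2018.

\bibitem{DEMM}
C.~D\"urr, T.~Erlebach, N.~Megow, and J.~Mei{\ss}ner, ``An adversarial model for scheduling with testing,'' \emph{Algorithmica}, vol.~82, 2020, arXiv:1709.02592.

\bibitem{ScullyDoval}
Z.~Scully and L.~Doval, ``Local hedging approximately solves Pandora's box problems with nonobligatory inspection,'' arXiv:2410.19011, 2024.

\end{thebibliography}
\end{document}
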